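# Pursuit Learning Schemes Without Stationarity: ε-Optimality in Arbitrary Environments and a Comparison of Robustness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Oommen and Agache considered four pursuit learning automata and argued that each is ε-optimal when finitely many actions are rewarded independently with fixed probabilities. For the two continuous schemes we remove all of these assumptions. The action set may be uncountable, and the environment may change with time and react to the automaton. If a set of actions of positive initial probability earns at least θ in conditional mean over blocks of some fixed length, then both schemes earn at least θ − ε in the long run with high probability, however the other actions behave. The learning parameter stays constant. We bound the failure probability explicitly and show that its exponent is optimal up to an absolute constant. Classical ε-optimality follows in periodic and Markovian switching environments, where we also prove it for the discretized schemes when the best action is unique. In general environments, however, both discretized schemes can be driven to zero average reward. The resulting ranking by robustness reverses the experimental ranking by speed.**

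***Index Terms*—ε-optimality, learning automata, nonstationary environments, pursuit algorithms.**

## I. Introduction

A decision maker that learns by trial seldom faces the same conditions twice. Loads fluctuate, equipment drifts, and other agents react to its choices. It is therefore useful to know which guarantees of a learning rule survive when its statistical model fails. We study this question for learning automata (LAs), which draw actions from a probability distribution and adjust that distribution according to the rewards and penalties received [1].

The pursuit algorithm of Thathachar and Sastry [2] moves the distribution toward the action with the best observed reward frequency. Oommen and Lanctôt [3] discretized it. Oommen and Agache [4] completed a family of four schemes, which are continuous (CP) or discretized (DP), and of reward–penalty (RP) or reward–inaction (RI) type. Their main theorems [4, Theorems 8 and 11] assert that the two schemes they introduced, $\mathrm{CP_{RI}}$ and $\mathrm{DP_{RP}}$, are ε-optimal in stationary environments.

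Rajaraman and Sastry [5] had studied finite-time behavior. Martin and Tilak [6] later found a gap in the customary proofs, where a bound valid at each fixed time is used for all later times simultaneously. They gave a new argument with a vanishing learning parameter. Zhang, Granmo, Oommen, and Jiao then treated constant parameters for absorbing continuous pursuit [7] and discretized pursuit [8], and revisited the finite-time analysis [9]. All of these results concern finitely many actions with independent, identically distributed responses.

Nonstationary environments have long been studied for other LAs. For example, Baba and Sawaragi [10] treated the linear reward–inaction scheme when one action is superior at every instant. Outside the LA literature, algorithms that explore forever handle adversarial rewards [11] and countably many experts [12], and algorithms with resets can track a prescribed reward level [13]. Closest to our formulation are de Farias and Megiddo [14], who attain the value of the best expert in a reactive environment by using forced exploration and phases of growing length. Our definition of value is modeled on theirs. Pursuit has none of these mechanisms, and it may stop trying a good action altogether.

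*Definition 1:* The actions form a standard Borel space $\mathcal A$ with initial distribution $P_0=\mu$. Let $\mathcal F_t$ be the entire past before step $t=0,1,\dots$, including the automaton's current distribution $P_t$. At step $t$, the *environment* selects a function $d_t:\mathcal A\to[0,1]$, possibly at random and depending on $\mathcal F_t$, in a jointly measurable way. Given $\mathcal F_t$ and $d_t$, the action $\alpha_t$ is drawn from $P_t$. It is rewarded ($X_t=1$) with probability $d_t(\alpha_t)$ and penalized ($X_t=0$) otherwise. The average reward is $R_t=t^{-1}\sum_{s<t}X_s$.

*Definition 2:* A measurable set $G$ is *$(\theta,L)$-reliable* if

$$E\Big[\sum_{s=t}^{t+L-1}d_s(a)\,\Big|\,\mathcal F_t\Big]\ge L\theta \tag{1}$$

for every multiple $t$ of $L$ and every $\mathcal F_t$-measurable $a\in G$, whatever automaton is used. It is *$(\theta,L)$-capped* if the reverse inequality holds. It is *pointwise $\theta$-reliable* if $d_t(a)\ge\theta$ for all $t$ and all $a\in G$. The *value* $v$ of the environment is the supremum of those $\theta$ for which some $G$ with $\mu(G)>0$ is $(\theta,L)$-reliable for some $L$.

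A scheme *attains the value* if, for all $\varepsilon,\delta>0$ and every sufficiently small constant step size,

$$\Pr[\liminf_t R_t\ge v-\varepsilon]\ge1-\delta .$$

*Definition 3:* An environment is *averaging*, with measurable mean $d$, if $L^{-1}$ times the left side of (1) differs from $d(a)$ by at most a constant $\kappa_L$ for all $t$ and $a$, where $\kappa_L\to0$. Put $d^*=\operatorname{ess\,sup}_\mu d$. A scheme is *ε-optimal* there if, for all $\varepsilon,\delta>0$ and every sufficiently small constant step size,

$$\Pr\big[P_t(\{a:d(a)<d^*-\varepsilon\})\to0\big]\ge1-\delta .$$

Stationary environments, periodic environments, and environments switched by a finite irreducible Markov chain are averaging, with $v=d^*$. For finitely many actions and a unique best one, Definition 3 implies the usual notion of ε-optimality, in which the step size is chosen after $\varepsilon,\delta$ and the convergence time after the step size.

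### A. Contribution of this Paper

Our main result, Theorem 5, states that **both continuous pursuit schemes attain the value of every environment, on every action set**. If a $(\theta,L)$-reliable set has initial probability $q$, then for small learning parameter $\lambda$ the probability of earning less than $\theta-\varepsilon$ is at most

$$\delta(\lambda)=\exp\Big(-\frac{q\varepsilon^2}{64\lambda}\Big)+\log_2\Big(\frac2q\Big)\exp\Big(-\frac{\varepsilon^2}{16L\lambda}\Big). \tag{2}$$

Both schemes are also ε-optimal in every averaging environment. Theorem 8 of [4] is the finite stationary case, and our Theorems 6 and 7 extend Theorem 11 of [4].

In this generality the estimates need not converge or rank the actions correctly. We show instead that the *largest* estimate eventually stays high, and that this forces a high payoff. For greedy rules with independent rewards, the related idea that one good action can hold up the largest estimate is used by Bayati *et al.* [15]. Two further difficulties arise here. The environment can influence when an action is sampled, and it can freeze a reward–inaction scheme for exponentially long periods.

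Section IV shows that the level $v$ and the order of the exponent in (2) cannot be improved, and it separates the four schemes. The value is a guaranteed level, which in a general environment may be lower than the reward of the best action in hindsight.

## II. Pursuit Algorithms

Each scheme begins with a fixed list of $k\ge1$ preliminary trials, whose outcomes may be arbitrary. Let $k_G$ be the number of these that involve actions in $G$. Let $Z_a(t)$ and $W_a(t)$ count the trials and rewards of $a$ before step $t$, including preliminary ones.

The *leader* at step $t$ maximizes the estimate $\hat d_a(t)=W_a(t)/Z_a(t)$ among the actions already tried. Ties are broken by any rule based on the past. We write $\ell_t$ for the leader's estimate. The RP schemes *update* at every step, and the RI schemes update at rewarded steps only.

### A. Continuous Pursuit Algorithms

With parameter $\lambda\in(0,1)$ and leader $m$, an update of $\mathrm{CP_{RP}}$ or $\mathrm{CP_{RI}}$ is

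$$P_{t+1}=(1-\lambda)P_t+\lambda e_m,$$

where $e_m$ is the unit mass at $m$. For finite $\mathcal A$, uniform $\mu$, and preliminary trials of every action, these are exactly the schemes of [4]. In general $P_t$ is a multiple of $\mu$ plus finitely many atoms. Thus (1) can be integrated over $G$ against $P_t$ or any earlier distribution.

### B. Discretized Pursuit Algorithms

Here $\mu$ is uniform on $r\ge2$ actions, $N$ is the resolution, and the step size is $\Delta=1/(rN)$. An update of $\mathrm{DP_{RP}}$ or $\mathrm{DP_{RI}}$ replaces the probability $p_a$ of each nonleader by $\max\{p_a-\Delta,0\}$ and gives the remainder to the leader.

For all four schemes, let $m_n$ be the leader used in the $n$th update. *Epoch $n$* consists of the steps after the $n$th update, up to and including the next update, and epoch 0 begins at step 0. The distribution is constant during an epoch, and an epoch contains at most one reward.

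An action is *stale* in epoch $n$ if it differs from every $m_i$ with $n-\sqrt n<i\le n$. Untried actions are stale. In a continuous scheme, the stale actions have total probability at most $(1-\lambda)^{\sqrt n}$. In a discretized scheme, they have probability zero once $\sqrt n\ge rN$.

## III. New Convergence Results

We use the conditional Borel–Cantelli lemma, the Chernoff and Azuma bounds, and the following two standard facts.

- *Ville's inequality:* a nonnegative supermartingale started at 1 ever reaches $z$ with probability at most $1/z$.
- *Hoeffding's lemma:* if $D$ lies in an interval of length $h$ and $ED\ge0$, then $Ee^{-\gamma D}\le e^{\gamma^2h^2/8}$ for $\gamma>0$.

Throughout this section, $G$ is $(\theta,L)$-reliable, $q=\mu(G)>0$, $0<\varepsilon<\theta$, and $u=\theta-\varepsilon$. Put $g_t=P_t(G)$ and

$$A_t=\sum_{s<t}g_s,\qquad S_t=\sum_{s<t}1\{\alpha_s\in G\}(X_s-u),\qquad V_t=\sum_{s<t}|P_{s+1}-P_s|(G),$$

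where $|\cdot|$ denotes the total variation measure. Since $\sum_{a\in G}(W_a(t)-uZ_a(t))\ge S_t-uk_G$,

$$S_t>0\ \text{ and }\ S_t\ge k_G\quad\Longrightarrow\quad \ell_t>u. \tag{3}$$

Our first result applies to all four schemes. It bounds the bias that the environment can introduce in terms of how far the distribution moves.

*Theorem 1:* Let $x,y>0$ and $0<b\le1$. There are events $E_x$ and $E'_{b,y}$, of probabilities at most $e^{-\varepsilon x/8}$ and $e^{-\varepsilon y/(Lb)}$, outside which $\sup_tg_t\le b$ implies

$$S_t\ge\tfrac34\varepsilon A_t-2LV_t-x-y\quad\text{for all multiples $t$ of $L$}. \tag{4}$$

If $G$ is pointwise $\theta$-reliable, then outside $E_x$ we have $S_t\ge\frac34\varepsilon A_t-x$ for all $t$.

*Proof:* Let $Y_s$ be the $s$th term of $S_t$. Its conditional mean given $\mathcal F_s$ and $d_s$ is $\bar Y_s=\int_G(d_s-u)\,dP_s$. Then $S_t=\varepsilon A_t+M_t+H_t$, where

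$$M_t=\sum_{s<t}(Y_s-\bar Y_s),\qquad H_t=\sum_{s<t}\int_G(d_s-\theta)\,dP_s .$$

The conditional second moment of $Y_s$ is at most $g_s$, and $e^z\le1+z+z^2$ for $|z|\le1$. Hence $\exp(-\eta M_t-\eta^2A_t)$ is a supermartingale for $\eta=\varepsilon/8$. By Ville's inequality, $M_t\ge-\varepsilon A_t/8-x$ for all $t$, outside an event $E_x$ of the stated probability. In the pointwise case $H_t\ge0$, which proves the last assertion.

In general, freeze the distribution at the start of each block and put

$$D_j=\sum_{s=jL}^{jL+L-1}\int_G(d_s-\theta)\,dP_{jL}.$$

For $t=nL$, the definition of $V_t$ gives

$$H_t\ge\sum_{j<n}D_j-LV_t,\qquad \sum_{j<n}Lg_{jL}\le A_t+LV_t .$$

Given $\mathcal F_{jL}$, the variable $D_j$ has nonnegative mean by (1) and lies in an interval of length $Lg_{jL}$. Apply Hoeffding's lemma with $\gamma=\varepsilon/(Lb)$, followed by Ville's inequality. Outside an event $E'_{b,y}$ of probability at most $e^{-\gamma y}$, for all $n$,

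$$\sum_{j<n}D_j\ge-\frac\gamma8\sum_{j<n}L^2g_{jL}^2-y .$$

If $\sup_t g_t\le b$, the right side is at least $-\varepsilon(A_t+LV_t)/8-y$. Adding the bounds proves (4). ∎

### A. Continuous Pursuit Algorithms

In this subsection the scheme is $\mathrm{CP_{RP}}$ or $\mathrm{CP_{RI}}$, and

$$16L\lambda\le\varepsilon,\qquad 4k_G\lambda\le\varepsilon q. \tag{5}$$

The proof has three stages. We show that the largest estimate stays high, that stale actions are eventually never tried, and that these two facts force a high payoff.

*Theorem 2:* Almost surely, $A_\infty=\infty$ implies $S_t\to\infty$. Moreover, with probability at least $1-\delta(\lambda)$, we have $\ell_t\ge u$ for all large $t$.

*Proof:* At every step $P_{t+1}\ge(1-\lambda)P_t$. The negative part of $P_{t+1}-P_t$ therefore has mass at most $\lambda g_t$ on $G$, and so $V_t\le2\lambda A_t+g_t$. By (5), inequality (4) yields

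$$S_t\ge\tfrac12\varepsilon A_t-2Lg_t-x-y. \tag{6}$$

Take $b=1$ and let $x=y$ run through the integers. Almost surely (6) holds for one such choice. Since $S_t$ changes by at most $L$ within a block, the first assertion follows. By (3), it settles the case $A_\infty=\infty$.

Suppose that $A_\infty<\infty$. Then $g_t\to0$, and almost surely $G$ is tried finitely often, so $S_t$ is eventually a constant $S_\infty$. Put $g^*=\sup_tg_t\ge q$. Because $g_{t+1}\ge(1-\lambda)g_t$, we have $A_\infty\ge g^*/\lambda$.

Take $x=\varepsilon q/(8\lambda)$. For each $b\in\{1,\frac12,\frac14,\dots\}$ with $b\ge q$, take $y=\varepsilon b/(16\lambda)$. There are at most $\log_2(2/q)$ such $b$, so the exceptional events have total probability at most $\delta(\lambda)$. Outside them, use the $b$ with $b/2<g^*\le b$. Then $x,y\le\varepsilon A_\infty/8$, and (6) gives

$$S_\infty\ge\frac{\varepsilon A_\infty}4\ge\frac{\varepsilon q}{4\lambda}\ge k_G .$$

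Now apply (3). ∎

*Theorem 3:* Almost surely there are infinitely many updates. On the event that $\ell_t\ge u$ for all large $t$, almost surely only finitely many trials are of stale actions.

*Proof:* For $\mathrm{CP_{RP}}$, each epoch is a single step and $\sum_n(1-\lambda)^{\sqrt n}<\infty$, so the Borel–Cantelli lemma suffices.

Consider $\mathrm{CP_{RI}}$. If the updates stopped, $g_t$ would remain at a positive constant. Theorem 2 would give $S_t\to\infty$, which requires infinitely many rewards. Thus every epoch is finite.

Call epoch $n$ *long* if its first $n^2$ steps are all penalized. We shall prove that only finitely many epochs are long. The idea is that each long epoch ruins the estimate of a leader, while replacements arrive at a strictly smaller rate.

*Step 1) How an epoch ends.* Call an action *new* in epoch $n$ if it lies outside $G\cup\{m_1,\dots,m_n\}$. With $w=(1-\lambda)^n$, the new actions have total probability at most $w$, while $G$ has probability $g\ge qw$.

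Let $t$ be a stopping time in epoch $n$, and let $\tau\ge t$ be the next rewarded step. Given $\mathcal F_t$, let $\pi$ be the probability that $\tau<t+2L$. Let $\pi_G$ and $\pi_{\rm new}$ be the probabilities that this happens with $\alpha_\tau\in G$ and with $\alpha_\tau$ new, respectively. Then $\pi_{\rm new}\le2Lw$. These $2L$ steps contain a complete block, so (1) gives

$$\pi_G=E\Big[\sum_{s=t}^{t+2L-1}1\{\tau\ge s\}\int_Gd_s\,dP_t\,\Big|\,\mathcal F_t\Big]\ge Lg\theta-2Lg\pi .$$

Hence either $\pi>\theta/4$, or

$$\pi_G\ge Lg\theta/2\ge q\theta\,\pi_{\rm new}/4 .$$

In both cases $\pi\ge g\theta/4$.

Put $\rho=(1+q\theta/4)^{-1}<1$. If $n$ is so large that $2Lw\le\theta/8$, then in both cases $\pi_{\rm new}\le\rho\pi$ as well, using $\pi\ge\pi_G+\pi_{\rm new}$ in the second. Summing over successive windows of length $2L$ gives

$$\Pr[\alpha_\tau\text{ is new}\mid\mathcal F_t]\le\rho .$$

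Apply this at the successive times at which epochs become long. By Azuma's inequality and the Borel–Cantelli lemma, almost surely, if there are infinitely many long epochs, at most $\rho J+o(J)$ of the first $J$ end with a reward to a new action.

*Step 2) Three eventual properties.* Almost surely, for all large $n$:

- (a) no stale action is tried in the first $n^2$ steps of epoch $n$;
- (b) if epoch $n$ is long, then $m_n$ is tried at least $\lambda n^2/2$ times in its first $n^2$ steps;
- (c) if epoch $n$ is long, then $m_n\notin G$.

Indeed, $m_n$ has probability at least $\lambda$ throughout epoch $n$. The union bound, the Chernoff bound, and the inequality $\pi\ge g\theta/4$ bound the respective failure probabilities by

$$n^2(1-\lambda)^{\sqrt n},\qquad e^{-\lambda n^2/8},\qquad(1-\lambda\theta/4)^{\lfloor n^2/(2L)\rfloor}.$$

All three are summable.

*Step 3) Counting.* Suppose that $\ell_t\ge u$ eventually and that infinitely many epochs are long. Put $K=2/(1-\rho)$. Choose $n_0\ge2$ such that, from epoch $n_0$ onward, (a)–(c) hold, $\ell_t\ge u$, and $u\lambda n^2/2-2n-k\ge K$. List the actions $m_n$ for the first $J$ long epochs $n\ge n_0$.

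We first count distinct entries. Let $C$ be the number of actions tried before epoch $n_0$. Any other listed action had a positive estimate when it first served as leader in an update, so it had been rewarded earlier. At that reward it was stale and, by (c), new. By (a), the reward ended a long epoch, which is one of our $J$ epochs. Step 1 therefore bounds the number of distinct entries by $C+\rho J+o(J)$.

We next count repetitions. Let $n<n'$ be consecutive listed occurrences of an action $a$, and let $n''\in(n,n']$ be the first index with $m_{n''}=a$. At update $n''$ the estimate of $a$ is at least $u$. By (b), it has then received at least $u\lambda n^2/2$ rewards, of which at most $2n+k$ precede epoch $2n$.

In each epoch $i$ with $2n\le i<n''$, the action $a$ is stale, because $i-\sqrt i\ge n$. By (a), at least $K$ long epochs between $n$ and $n'$ thus end with a reward to $a$. Different repetitions use disjoint sets of epochs, so there are at most $J/K$ repetitions.

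Together these counts give $J\le C+(1+\rho)J/2+o(J)$, which is impossible. Only finitely many epochs are long, and (a) completes the proof. ∎

*Theorem 4:* Consider a run of any of the four schemes with infinitely many updates, finitely many stale trials, and $\ell_t\ge u$ for all large $t$. Then only finitely many actions are tried, and $\liminf_tR_t\ge u$.

*Proof:* The first assertion holds because untried actions are stale. An action that equals $m_n$ only finitely often is eventually stale, and so is tried finitely often.

Let $a$ equal $m_n$ infinitely often, and let $t$ be large. Let update $n\le t$ be the last one before step $t$ with leader $a$, and let the next such update occur at step $t'\ge t$. Between these updates, $a$ is stale in every epoch $i\ge n+2\sqrt n$. Each epoch has at most one reward, so $a$ receives at most $2\sqrt t+1$ rewards during $[t,t')$. Since $W_a(t')\ge uZ_a(t')$, it follows that

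$$W_a(t)-uZ_a(t)\ge-(2\sqrt t+1).$$

Summing over the finitely many actions tried gives $t(R_t-u)\ge-O(\sqrt t)$. ∎

We can now prove the main result.

*Theorem 5:* In an arbitrary environment, let $G$ be $(\theta,L)$-reliable with $\mu(G)=q>0$. Let $0<\varepsilon<\theta$, assume (5), and let $B$ be a $(\theta-2\varepsilon,L)$-capped set, possibly empty. Under $\mathrm{CP_{RP}}$ or $\mathrm{CP_{RI}}$, with probability at least $1-\delta(\lambda)$:

1. only finitely many actions are tried, and $\liminf_tR_t\ge\theta-\varepsilon$;
2. $B$ is tried only finitely often, and $P_t(B)\to0$.

In particular, both schemes attain the value of every environment and are ε-optimal in every averaging environment.

*Proof:* Theorems 2–4 give assertion 1 on the event that $\ell_t\ge u$ eventually.

For assertion 2, note that Theorem 1 and the first assertion of Theorem 2 use neither $q>0$ nor the rule that triggers updates. We may therefore apply them to the responses $1-X_t$ and a single tried action $a\in B$, conditionally on the past at any multiple of $L$ after its first trial. Only countably many such applications are needed. The reliability level is $1-\theta+2\varepsilon$, so almost surely

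$$\sum_tP_t(\{a\})=\infty\quad\Longrightarrow\quad uZ_a(t)-W_a(t)\to\infty .$$

If $a=m_n$ infinitely often, the series diverges. The estimate of $a$ then stays below $u$ eventually, which contradicts $\ell_t\ge u$. Only finitely many actions are tried, so $m_n\notin B$ for all large $n$. Consequently $P_t(B)\to0$, and all of $B$ is eventually stale. This proves assertion 2.

Attainment of the value follows because $\delta(\lambda)\to0$. In an averaging environment with $d^*>5\varepsilon$, choose $L$ with $\kappa_L\le\varepsilon$ and take

$$G=\{d\ge d^*-\varepsilon\},\qquad\theta=d^*-2\varepsilon,\qquad B=\{d<d^*-5\varepsilon\}.$$

Since $\varepsilon$ is arbitrary, and the case $d^*=0$ is trivial, ε-optimality follows. ∎

### B. Discretized Pursuit Algorithms

A discretized update can remove all the probability of an action at once, so the bound on $V_t$ used in Theorem 2 fails. We obtain two positive results. The first again assumes nothing about the actions outside $G$.

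*Theorem 6:* Let $G$ be pointwise $\theta$-reliable, and let $8k_G\le\varepsilon qN$. Under $\mathrm{DP_{RP}}$, with probability at least $1-e^{-q\varepsilon^2N/32}$, we have $\liminf_tR_t\ge\theta-\varepsilon$. Under $\mathrm{DP_{RI}}$, with at least the same probability, either this holds or the rewards eventually cease.

*Proof:* We have $g_t\ge q(1-t/N)$, so $A_t\ge qN/2$ for $t\ge N$. Take $x=\varepsilon qN/4$ in Theorem 1. With the stated probability, $S_t\ge\varepsilon qN/8$ for all $t\ge N$, and (3) gives $\ell_t>u$. Stale actions eventually have probability zero, so Theorem 4 applies whenever there are infinitely many updates. ∎

*Theorem 7:* Both discretized schemes are ε-optimal in every averaging environment with a unique best action $a^*$.

*Proof:* Let $5\varepsilon$ be the gap between the two largest means. Choose $L$ with $\kappa_L\le\varepsilon$, and put $\theta=d^*-\varepsilon$. Then $\{a^*\}$ is $(\theta,L)$-reliable, and every other action is $(\theta-2\varepsilon,L)$-capped. Apply Theorem 1 to the rewards of $a^*$ and to the penalties of each other action, with $b=1$ and $x=y=\sqrt N$. The total exceptional probability tends to zero as $N\to\infty$.

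Let $t_1=\lfloor N/2\rfloor$, and let $\sigma$ be the first step $t\ge t_1$ at which $a^*$ is not the leader. Before $t_1$, each action probability is at least $1/(2r)$ and changes by at most $1/N$ per step. Between $t_1$ and $\sigma$ it is monotone. Thus each singleton has $A_t\ge t_1/(2r)$ and $V_t\le2$ for $t_1\le t\le\sigma$.

Rounding $t$ down to a multiple of $L$ in (4), each of the $r$ sums satisfies

$$S_t\ge\tfrac34\varepsilon A_t-6L-2\sqrt N>k$$

on this interval, once $N$ is large. So $a^*$ has estimate above $u$, and every other action has estimate below $u$. This forces $\sigma=\infty$. The sum $S_t$ for $a^*$ then tends to infinity, so there are infinitely many updates, and $p_{a^*}$ reaches 1. ∎

## IV. Sharpness and Comparison of the Algorithms

All examples in this section have two actions, with $\mu(\{1\})=q\le\frac12$. There is one preliminary trial of each, in which action 1 is penalized and action 2 is rewarded.

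If action 2 is always rewarded before step $T$, it remains the leader until then, and $p_1$ is nonincreasing. Each of these steps is an update with probability at least $\frac12$. For both continuous schemes, therefore,

$$p_1(t)\ge q(1-\lambda)^t,\qquad E\,p_1(t)\le q(1-\lambda/2)^t\qquad(t\le T). \tag{7}$$

*Theorem 8:* The following statements hold for both continuous schemes.

1. Let $(f_t)$ be any sequence in $[0,1]$, and put $v_f=\sup_L\inf_jL^{-1}\sum_{t=jL}^{jL+L-1}f_t$. Let $v_f<c<1$ and $\delta>0$. For every sufficiently small $\lambda$, there are a starting time $s$ and a deterministic response sequence for action 2 such that, with $d_t(1)=f_{s+t}$, we have $\Pr[R_t\to c]\ge1-\delta$.
2. There is an absolute constant $C$ with the following property. Given $q\le\frac12$, $L$, and $0<\varepsilon\le\frac18$, for every sufficiently small $\lambda$ there is an environment in which $\{1\}$ is $(\frac12,L)$-reliable and
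$$\Pr[R_t\to\tfrac12-2\varepsilon]\ge\exp\big(-C\varepsilon^2\min\{q,1/L\}/\lambda\big).$$

Thus no sequence guarantees more than its value uniformly in the starting time, and the exponent in (2) has the optimal order.

*Proof:* Given $c\in(0,1)$, reward action 2 before step $T$, and give it the response $\lceil c(j+1)\rceil-\lceil cj\rceil$ at step $T+j$. Put

$$Q=\sum_{t<T}1\{\alpha_t=1\}(X_t-c).$$

If $Q\le0$, then $\hat d_1(T)<c$. Until action 1 is next tried, action 2 then leads, and $p_1(T+j)\le p_1(T)(1-\lambda)^{cj}$. By (7),

$$\Pr[R_t\to c]\ge\Pr[Q\le0]-\frac{(1-\lambda/2)^T}{1-(1-\lambda)^c}. \tag{8}$$

It suffices to bound $\Pr[Q\le0]$ from below uniformly in large $T$. We take $G=\{1\}$ and write

$$Q=\sum_{t<T}p_1(t)(d_t(1)-c)+M,$$

where $M$ is a sum of martingale differences with $EM^2\le EA_T\le2q/\lambda$.

*Assertion 1.* Choose $c'\in(v_f,c)$. A standard covering argument gives an $s$ such that $\sum_{t<j}(f_{s+t}-c')\le0$ for all $j\le T$. Indeed, otherwise every starting point begins a stretch of length at most $T$ with mean above $c'$. Concatenating such stretches shows that any $L$ consecutive terms sum to at least $c'(L-T)$, which gives $v_f\ge c'$.

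Since $p_1$ is nonincreasing, summation by parts gives $Q\le-(c-c')A_T+M$. For $T\ge1/\lambda$ we have $A_T\ge q/(2\lambda)$. Chebyshev's inequality now yields

$$\Pr[Q>0]\le\frac{8\lambda}{q(c-c')^2}.$$

*Assertion 2.* Put $c=\frac12-2\varepsilon$. If $q\le1/L$, let $d_t(1)=\frac12$. Otherwise let $d_t(1)=\xi_j$ throughout block $j$, where $\xi_j\in\{0,1\}$ is a fair coin tossed at the start of that block.

We use the usual change-of-measure method (see, for example, [16]). Put $T_1=L\lceil6/(L\lambda)\rceil$, and let $T\ge T_1$ be a multiple of $L$. Define $\Pr'$ by lowering the constant, or the mean of the coins, to $\frac12-4\varepsilon$ before $T_1$. Each altered trial or coin contributes at most $64\varepsilon^2$ to the relative entropy $I$ of $\Pr'$ with respect to $\Pr$. Thus $I\le128\varepsilon^2q/\lambda$ in the first case, and $I\le64\varepsilon^2T_1/L$ in the second.

Under $\Pr'$,

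$$Q=-2\varepsilon A_{T_1}+2\varepsilon(A_T-A_{T_1})+M+M',$$

where $M'=0$ in the first case. In the second, $M'$ differs by at most $L$ from the martingale sum $\sum_jLp_1(jL)(\xi_j-E'\xi_j)$, whose second moment is at most $2L^2q/\lambda$.

By (7), $A_{T_1}\ge0.9q/\lambda$ and $E'(A_T-A_{T_1})\le0.1q/\lambda$. By Markov's inequality, the first two terms of $Q$ sum to at most $-0.8\varepsilon q/\lambda$ with probability at least $0.8$. The remaining terms have second moments $O(1/\lambda)$. Hence $\Pr'[Q\le0]\ge\frac12$ for small $\lambda$, uniformly in $T$.

For any event $F$, the data-processing inequality gives $I\ge\Pr'[F]\ln(1/\Pr[F])-\ln2$. Therefore $\Pr[Q\le0]\ge\frac14e^{-2I}$, and (8) completes the proof. ∎

We next separate the two continuous schemes. Only the reward–penalty version reaches its guarantee in a time that is uniform over environments.

*Theorem 9:*

1. Fix $q,L,k,\varepsilon,\delta$. For every sufficiently small $\lambda$ there is a constant $C$ such that, in every environment with a $(\theta,L)$-reliable set of initial probability $q$, the scheme $\mathrm{CP_{RP}}$ satisfies
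$$\Pr[R_t\ge\theta-\varepsilon-C/\sqrt t\ \text{ for all }t\ge1]\ge1-\delta .$$
2. Let $d_t(1)=\theta$, and let action 2 be rewarded exactly at the steps before $T$. Under $\mathrm{CP_{RI}}$ with any fixed $\lambda$, we have $\Pr[R_{T^2}\le1/T]\to1$ as $T\to\infty$.

*Proof:* For assertion 1, we may assume that $\theta>\varepsilon$. Put $T=\lceil1/\lambda\rceil$, and use (6) with $b=1$ and $x=y=\lambda^{-1/2}$. For small $\lambda$, with probability at least $1-\delta/2$,

$$S_t\ge\frac{\varepsilon q}{4\lambda}-2\lambda^{-1/2}-3L>k\qquad\text{for all }t\ge T.$$

Hence $\ell_t>u$ from step $T$ onward. The total number $U$ of stale trials has mean at most $\sum_n(1-\lambda)^{\sqrt n}\le1+2/\lambda^2$, and at most $k+U$ actions are ever tried.

Fix $t\ge T$ and a tried action $a$. Let $\sigma$ be the last step in $[T,t]$ at which $a$ leads, or $T$ if there is none. Then $W_a(\sigma)-uZ_a(\sigma)\ge-Z_a(T)$. A nonstale trial of $a$ at a step $s\in[\sigma,t)$ requires $s<\sigma+\sqrt t+1$. Summing over actions gives

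$$t(R_t-u)\ge-2k-T-U-(k+U)(\sqrt t+2).$$

Markov's inequality for $U$ proves the claim for $t\ge T$. Taking $C\ge\sqrt T$ covers earlier times.

For assertion 2, no reward or update occurs from step $T$ onward until action 1 is tried. By (7), this happens before step $T^2$ with probability at most $T^2(1-\lambda/2)^T$. ∎

Finally, Theorem 5 is false for both discretized schemes.

*Theorem 10:* Let $0<\theta<1$.

1. There is an environment with a pointwise $\theta$-reliable action in which $\mathrm{DP_{RI}}$ has $R_t\to0$ almost surely, for every $N$.
2. There is an environment with $v\ge\theta$ in which $\mathrm{DP_{RP}}$ has $R_t\to0$ with probability tending to 1 as $N\to\infty$.

*Proof:* Both environments open with $d_t(1)=\theta$ and $d_t(2)=1$ until $p_1=0$, which takes $N$ updates.

For assertion 1, set $d_t(2)=0$ from then on. The scheme $\mathrm{DP_{RI}}$ is never rewarded or updated again.

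For assertion 2, put $h_0=(1+\theta)/2$ and $K=2\lceil1/(1-h_0)\rceil$. After the opening, the environment runs cycles $j=1,2,\dots$, each with three stages.

- (i) Reward action 2 for $j$ steps, and continue until $Z_2\ge Z_1+2$.
- (ii) Penalize action 2 for as long as it is the leader.
- (iii) For $K$ steps, penalize action 1 and reward action 2.

Outside stage (iii), keep $d_t(1)=\theta$. Whatever the automaton does, an interval of $L$ steps meets at most $\sqrt{2L}+1$ instances of stage (iii). Hence $v\ge\theta$.

Write $h=\hat d_1$ and $z=W_2-hZ_2$. Action 2 leads when $z>0$, and action 1 leads when $z<0$. The number of trials of action 1 in the opening is independent of their outcomes and tends to infinity in probability. Thus $h\le h_0$ at the end of the opening with probability tending to 1. We work on this event. If $h=0$, stage (ii) never ends and $R_t\to0$, so assume $h>0$.

We claim that every cycle starts with $p_1=0$, $z>0$, and $h\le h_0$. Given this at the start of a cycle, only action 2 is tried in stages (i) and (ii), and stage (iii) starts with $-h\le z\le0$.

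In stage (iii), a trial of action 2 raises $z$ by at least $1-h_0$. A trial of action 1 lowers $h$ and raises $z$ by $hZ_2/(Z_1+1)$, which exceeds $h$ on the first occasion. So $z$ is positive after at most $K/2$ steps and remains so. The remaining $K/2$ updates return $p_1$ to zero, which proves the claim.

Action 1 is therefore never rewarded after the opening. It has probability $\Delta$ at the second step of every stage (iii), so it is almost surely tried infinitely often, and $h\to0$.

Let $t_j\ge j^2/2$ be the start of the $j$th stage (iii). At that time $W_2\le hZ_2=o(t_j)$. Since $Z_2-Z_1$ falls by at most $K$ during this stage, the next stage (i) lasts at most $j+1+K$ steps. So at most $j+1+2K=o(t_j)$ rewards occur in $[t_j,t_{j+1})$. It follows that $R_t\to0$. ∎

Table I collects the results.

**TABLE I. Guarantees when the actions outside $G$ are arbitrary**

| Guarantee of reward $\theta-\varepsilon$ | $\mathrm{CP_{RP}}$ | $\mathrm{CP_{RI}}$ | $\mathrm{DP_{RP}}$ | $\mathrm{DP_{RI}}$ |
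|---|---|---|---|---|
| In the long run, for pointwise reliable $G$ | Yes | Yes | Yes | No |
| In the long run, for reliable $G$ | Yes | Yes | No | No |
| Within a uniform time, for reliable $G$ | Yes | No | No | No |

By these three successively stronger requirements, the order of robustness is $\mathrm{CP_{RP}}$, $\mathrm{CP_{RI}}$, $\mathrm{DP_{RP}}$, $\mathrm{DP_{RI}}$. The simulations of [4] give the opposite order for speed in stationary environments.

## V. Conclusion

The guarantee of continuous pursuit does not depend on stationarity, independence, or a finite action set. With a sufficiently small constant learning parameter, both continuous schemes come within $\varepsilon$ of the value of any environment, and our bound on their failure probability has an exponent of the optimal order. In averaging environments they are ε-optimal in the classical sense.

Discretized pursuit remains ε-optimal in averaging environments with a unique best action, but it can fail completely in reactive ones. Geometric decay makes every rise in an action's probability last for about $1/\lambda$ updates, which averages out the timing of rewards, and discretization removes this protection. Our counterexample for $\mathrm{DP_{RP}}$ reacts to the automaton. We leave open whether that scheme attains the value of every environment whose reward probabilities are fixed in advance.
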